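\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\mathbf s}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\Tr}{Tr}

\title{Extending points of the asymptotic LOCC spectrum\\ along trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
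\maketitle

\begin{abstract}
The asymptotic LOCC spectrum of a set of parties determines the rates of exact conversion between their pure states when the success probability may decay exponentially. We ask whether spectral points of different groups of parties are restrictions of one spectral point of all the parties. For a connected family of groups, we show that every choice of points with positive scaling exponent extends if and only if the groups form a tree. In a natural normalization there is then a largest extension, given by a single-letter formula. Points with exponent zero, which form Strassen's spectrum of tensors, also extend along trees, up to powers. The main tool is a Born rule: every point with positive exponent assigns a unique density operator to each party, and these operators multiply under tensor products. We deduce that the optimal success exponents of conversions with sublinear GHZ assistance add over a tree of groups. We also obtain an explicit formula for the rate at which any multipartite pure state can be prepared from any entangled pure pairs placed on a tree. Finally, at positive converse error exponent, adaptive protocols do not improve the exact rates of an isometric broadcast channel that entangles all parties.
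\end{abstract}

\section{Introduction}

Suppose that several parties share $n$ copies of a pure state $\psi$ and wish to turn them exactly into copies of a pure state $\phi$ by local operations and classical communication (LOCC). Let $E^*(r,\psi,\phi)$ be the best rate attainable with success probability $2^{-rn+o(n)}$. For $\psi$ entangled across every bipartition, Jensen and Vrana \cite{JV} proved that
\begin{equation}\label{rate}
E^*(r,\psi,\phi)=\inf_f\frac{r\alpha(f)+\log f(\psi)}{\log f(\phi)} .
\end{equation}
Here $f$ runs over the asymptotic LOCC spectrum: the normalized LOCC monotones that are additive under direct sums and multiplicative under tensor products. The number $\alpha(f)\in[0,1]$ is the scaling exponent of $f$. (Infima of such quotients always range over the cases with positive denominator.) For two parties the spectral points are exponentiated R\'enyi entropies. For three or more, no complete description is known.

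Each set of parties has its own spectrum, and we ask how these spectra fit together. \emph{If a spectral point is chosen for each of several overlapping groups of parties, is there a spectral point of the whole system that restricts to all of them?} For $\alpha(f)>0$ the object that restricts to a subset of the parties is $w=f^{1/\alpha(f)}$, which we call a \emph{weight}. Since the weights are not known individually, an answer has to come from properties that they all share.

By \cite[Theorem 3.1]{JV}, a weight behaves under local measurements like the squared norm, except that weight may be lost. In Theorem \ref{born} we show that there is a Born rule behind this. For every weight $w$, nonzero state $\psi$ and party, there is a unique density operator $\rho^w(\psi)$ on the space of that party such that
\begin{equation}
\exp\big(\Tr\rho^w(\psi)\ln P\big)\ \le\ \frac{w(\sqrt P\,\psi)}{w(\psi)}\ \le\ \Tr\rho^w(\psi)P\qquad\text{for all }P>0 .
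\end{equation}
Moreover $\rho^w(\psi\otimes\phi)=\rho^w(\psi)\otimes\rho^w(\phi)$.

Theorem \ref{main} uses these operators to answer the question. For a connected family of groups, every choice of weights extends if and only if the incidence graph of parties and groups is a tree. For weights $u$ and $v$ on two groups with one common party $o$, the largest extension is
\begin{equation}\label{intro-star}
(u*v)(\psi)=\inf_{\psi=M\chi}u_o(M)\,v(\chi).
\end{equation}
Here $\chi$ is a state of the second group, $M$ is a linear map from a register of $o$ to the other members of the first group, and $u_o(M)$ is the largest weight that $M$ can create from a unit vector held by $o$. No regularization is needed. Proposition \ref{zero} gives extensions for $\alpha=0$, though without a formula or maximality. We do not treat groups that overlap in several parties and carry weights that agree on the overlap.

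We give three operational consequences. First, success exponents add over a tree of groups (Corollary \ref{add}). Second, let each edge $e$ of a tree carry an entangled pure pair with Schmidt distribution $P_e$. Then for every multipartite target $\phi$, Theorem \ref{network} gives
\begin{equation}\label{treerate}
E^*\Big(r,\bigotimes_e\psi_{P_e},\phi\Big)=\inf_{\bs\ge0}\frac{r+\sum_e s_eH_{1/(1+s_e)}(P_e)}{\log W_{\bs}(\phi)},
\end{equation}
where $H_\alpha$ is the R\'enyi entropy and $W_{\bs}$ is the explicit single-copy quantity (\ref{Ws}). One edge gives the bipartite formula of \cite{JV}. Exact deterministic preparation from maximally entangled pairs on a tree was settled in \cite{YSM}. Third, (\ref{rate}) remains valid for $r>0$ when the source is an isometric broadcast channel that entangles all parties and may be used adaptively (Theorem \ref{channel}).

The theory of asymptotic spectra is due to Strassen \cite{Str}. Families of spectral points were constructed for tensors in \cite{CVZ} and for LOCC in \cite{Vra}, and further points were shown to exist in \cite{BV,BCF,ALP}. The closest work to ours is that of Vrana and Zuiddam \cite{VZ}. They interpolate between two spectral points that satisfy a cover property. For tensors they verify this property when one point is arbitrary and the other is a flattening rank, and by iterating they obtain the non-crossing quantum functionals, which are the counterparts at $\alpha=0$ of our example $W_{\bs}$. In our results both points are arbitrary. The shape of (\ref{intro-star}) is borrowed from Pisier's factorization norms \cite{Pis}, and the multiplicativity of $u_o$ parallels that of completely bounded norms in \cite{DJKR}. We recognize minimizers by convexity along one-parameter groups, as Kempf and Ness do \cite{KN}.

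\section{Spectral points and weights}

Throughout, $V$ is a finite set of at least two parties. A \emph{state} on $V$ is a vector, not necessarily normalized, in a product $\bigotimes_{i\in V}\cH_i$ of finite-dimensional Hilbert spaces. A \emph{register} of party $i$ is a tensor factor of $\cH_i$. A map defined on some registers acts as the identity on the others. Logarithms written $\log$ are to base $2$.

States up to local isometries form a semiring $\cS_V$ under $\oplus$ and $\otimes$, in which the integer $d$ is $\GHZ_d=\sum_{j=1}^d\ket{j\dots j}$. It is ordered by trace non-increasing LOCC. The spectrum $\Delta(\cS_V)$ consists of the monotone homomorphisms $\cS_V\to\R_{\ge0}$. We write $\psi\gtrsim\phi$ if $\GHZ_2^{\otimes o(n)}\otimes\psi^{\otimes n}$ can be converted to $\phi^{\otimes n}$. We use the following results.

\begin{theorem}[Jensen and Vrana \cite{JV}]\label{jv}\
\begin{enumerate}
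\item[(i)] $\psi\gtrsim\phi$ if and only if $f(\psi)\ge f(\phi)$ for all $f\in\Delta(\cS_V)$.
\item[(ii)] Each $f\in\Delta(\cS_V)$ has an exponent $\alpha=\alpha(f)\in[0,1]$ with $f(c\psi)=|c|^{2\alpha}f(\psi)$ for $c\neq0$. A homomorphism with exponent $\alpha\in(0,1]$ is monotone if and only if $f^{1/\alpha}$ satisfies (W2) below. The points with $\alpha=0$ are the homomorphisms that are monotone under all local linear maps.
\item[(iii)] For unit vectors $\psi,\phi$, with $\psi$ entangled across every bipartition, $E^*(r,\psi,\phi)$ is the supremum of the $R$ such that $R\log f(\phi)\le r\alpha(f)+\log f(\psi)$ for all $f\in\Delta(\cS_V)$.
\item[(iv)] For two parties the points are $\psi\mapsto\Tr\psi_1^\alpha$, $\alpha\in[0,1]$, where $\psi_1$ is the reduced operator of either party.
\end{enumerate}
\end{theorem}

A state on $S\subset V$ is also a state on $V$, with one-dimensional spaces outside $S$. This inclusion does not respect direct sums, so a spectral point does not restrict to a spectral point. We therefore describe the points without reference to $\oplus$.

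\begin{definition}
A \emph{weight} on $V$ is a function $w:\cS_V\to\R_{\ge0}$ with the following properties.
\begin{enumerate}
\item[(W1)] $w(\psi\otimes\phi)=w(\psi)w(\phi)$, and $w(\xi)=\|\xi\|^2$ for fully product vectors $\xi$.
\item[(W2)] $\sum_xw(K_x\psi)\le w(\psi)$ whenever the $K_x$ act on one party and $\sum_xK_x^*K_x\le I$.
\item[(W3)] There is a constant $C\ge1$ such that $w(\psi+\phi)\le C\max\{w(\psi),w(\phi)\}$ whenever $\psi$ and $\phi$ lie in the same space.
\end{enumerate}
\end{definition}

A weight satisfies $w(c\psi)=|c|^2w(\psi)$, and $w(K\psi)\le\|K\|^2w(\psi)$ for local $K$. Letting every party measure in a basis gives $w(\psi)\ge\|\psi\|^2$. Iterating (W3) gives
\begin{equation}\label{poly}
w(\psi_1+\dots+\psi_m)\le C^{\lceil\log m\rceil}\max_jw(\psi_j),
\end{equation}
with a prefactor that is polynomially bounded in $m$.

\begin{proposition}\label{bijection}
The map $f\mapsto f^{1/\alpha(f)}$ is a bijection from $\{f\in\Delta(\cS_V):\alpha(f)>0\}$ onto the set of weights on $V$.
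\end{proposition}
\begin{proof}
Let $w=f^{1/\alpha}$. Then (W1) and (W2) hold by Theorem \ref{jv}(ii). The contractions $2^{-1/2}(I\ \ I):\cH_i\oplus\cH_i\to\cH_i$ map $\psi\oplus\phi$ to $2^{-|V|/2}(\psi+\phi)$, which gives (W3) with $C=2^{|V|+1/\alpha}$. Since $w(\GHZ_2)=2^{1/\alpha}$, the weight determines $f$.

Conversely, let $w$ be a weight. The function $d\mapsto w(\GHZ_d)$ is completely multiplicative, nondecreasing and at least $d$. Hence it equals $d^{1/\alpha}$ for some $\alpha\in(0,1]$. Put $f=w^\alpha$. In $\cS_V$,
\[
(\psi\oplus\phi)^{\otimes n}=\bigoplus_{j=0}^n\GHZ_{\binom nj}\otimes\psi^{\otimes j}\otimes\phi^{\otimes(n-j)} .
\]
By (W2) and (\ref{poly}), $f(\psi\oplus\phi)^n$ is within a polynomial factor of $\max_j\binom njf(\psi)^jf(\phi)^{n-j}$, and hence of $(f(\psi)+f(\phi))^n$. So $f$ is additive. It is monotone by Theorem \ref{jv}(ii).
\end{proof}

Conditions (W1)--(W3) pass to subsets of the parties, so a weight $w$ on $V$ restricts to a weight $w|_S$ on $S$. The exponent may change under restriction. On two parties the weights are
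\begin{equation}\label{ws}
w_s(\psi)=\big(\Tr\psi_1^{1/(1+s)}\big)^{1+s},\qquad s\ge0 .
\end{equation}
For the unit vector $\psi_P=\sum_j\sqrt{p_j}\ket{jj}$ we have $\log w_s(\psi_P)=sH_{1/(1+s)}(P)$.

\section{Marginals of a spectral point}

This section establishes the Born rule and derives a chain rule from it.

\begin{theorem}\label{born}
Let $w$ be a weight, $\psi\ne0$ a state and $\cK$ a register of one party. There is exactly one density operator $\rho=\rho^w_\cK(\psi)$ on $\cK$ such that
\begin{equation}\label{upper}
w(K\psi)\le w(\psi)\Tr\rho K^*K
\end{equation}
for every local linear map $K$ defined on $\cK$. For every Hermitian $H$ on $\cK$ it satisfies
\begin{equation}\label{lower}
w(e^{H/2}\psi)\ge w(\psi)\,e^{\Tr\rho H}.
\end{equation}
If $\cK'$ is a register of the same party in a state $\phi\neq0$, then
\begin{equation}\label{product}
\rho^w_{\cK\otimes\cK'}(\psi\otimes\phi)=\rho^w_\cK(\psi)\otimes\rho^w_{\cK'}(\phi).
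\end{equation}
\end{theorem}

We call $\rho^w_\cK(\psi)$ the \emph{$w$-marginal} of $\psi$ on $\cK$. The proof combines the familiar concavity of entanglement monotones \cite{Vid} with the following convexity.

\begin{lemma}\label{convex}
For $\psi\neq0$ and Hermitian $H$ on $\cK$, the function $t\mapsto\ln w(e^{tH/2}\psi)$ is convex.
\end{lemma}
\begin{proof}
Let $\sum_\mu\mu\Pi_\mu$ be the spectral decomposition of the sum of the $n$ copies of $H$ on $\cK^{\otimes n}$. It has at most $(n+1)^{\dim\cK}$ terms, and
\[
(e^{tH/2}\psi)^{\otimes n}=\sum_\mu e^{t\mu/2}\,\Pi_\mu\psi^{\otimes n}.
\]
Each term is a local projection of the sum. By (W1), (W2) and (\ref{poly}),
\[
\ln w(e^{tH/2}\psi)=\lim_{n\to\infty}\frac1n\max_\mu\big(t\mu+\ln w(\Pi_\mu\psi^{\otimes n})\big),
\]
which is a limit of convex functions.
\end{proof}

\begin{lemma}\label{touch}
Let $a:\R\to\R$ be convex and $b:\R\to\R$ differentiable, with $a(0)=b(0)$. If $a\le b$ everywhere or $a\ge b$ everywhere, then $a(1)\ge a(0)+b'(0)$. In the first case $a'(0)$ exists and equals $b'(0)$.
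\end{lemma}
\begin{proof}
Convexity gives $a'_-(0)\le a'_+(0)\le a(1)-a(0)$. In the first case $a'_+(0)\le b'(0)\le a'_-(0)$, and in the second $b'(0)\le a'_+(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{born}]
Scale $\psi$ so that $w(\psi)=1$, and put $G(P)=w(\sqrt P\psi)$ for $P\ge0$ on $\cK$. By the polar decomposition, $w(K\psi)=G(K^*K)$. Apply (W2) to $\sqrt{P+Q}\,\psi$ with the operators $\sqrt P(P+Q)^{-1/2}$ and $\sqrt Q(P+Q)^{-1/2}$, inverses being taken on the support. This gives $G(P+Q)\ge G(P)+G(Q)$. As $G$ is homogeneous, it is concave. It therefore has a supporting hyperplane at the interior point $I$:
\[
G(P)\le1+\Tr\rho(P-I)\qquad\text{for some Hermitian }\rho .
\]
Taking $P=tI$ for all $t\ge0$ shows that $\Tr\rho=1$. Thus (\ref{upper}) holds, and $G\ge0$ gives $\rho\ge0$.

For any density operator satisfying (\ref{upper}), Lemma \ref{touch} applies to $a(t)=\ln G(e^{tH})$ and $b(t)=\ln\Tr\rho e^{tH}$. It yields (\ref{lower}) and
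\begin{equation}\label{derivative}
\Tr\rho H=\frac{d}{dt}\Big|_{t=0}\ln w(e^{tH/2}\psi).
\end{equation}
This proves uniqueness. It also shows that $w$-marginals are compatible with partial traces and, by (W1), that the $w$-marginal on a register is unchanged when another state is tensored on.

It remains to prove (\ref{product}). Call its left side $\omega$. The partial traces of $\omega$ are the two factors on the right. So it suffices to show that $\Tr\omega(A\otimes B)=0$ for Hermitian $A,B$ with $\Tr\rho A=0$.

Let $A_n$ be the sum of the $n$ copies of $A$ on $\cK^{\otimes n}$, and let $\rho_n$ be the $w$-marginal of $\psi^{\otimes n}$ on $\cK^{\otimes n}$. If $\Pi$ projects onto the nonnegative eigenspaces of $A_n$, then
\[
e^{t|A_n|/2}=\Pi e^{tA_n/2}+(I-\Pi)e^{-tA_n/2}.
\]
By (\ref{lower}), (W1)--(W3) and (\ref{upper}),
\[
e^{t\Tr\rho_n|A_n|}\le w\big(e^{t|A_n|/2}\psi^{\otimes n}\big)\le C\max_\pm w(e^{\pm tA/2}\psi)^n\le C\max_\pm\big(\Tr\rho e^{\pm tA}\big)^n .
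\]
Since $\Tr\rho e^{\pm tA}=1+O(t^2)$, the choice $t=n^{-1/2}$ gives $\Tr\rho_n|A_n|=O(\sqrt n)$.

Now let $\omega_n$ be the $w$-marginal of $\psi^{\otimes n}\otimes\phi$ on $\cK^{\otimes n}\otimes\cK'$. It reduces to $\rho_n$ on $\cK^{\otimes n}$, and to $\omega$ on any one copy of $\cK$ together with $\cK'$. Hence
\[
n\,|\Tr\omega(A\otimes B)|=|\Tr\omega_n(A_n\otimes B)|\le\|B\|\Tr\rho_n|A_n|=O(\sqrt n),
\]
so $\Tr\omega(A\otimes B)=0$.
\end{proof}

\begin{remark}
For two parties, (\ref{derivative}) gives $\rho^w(\psi)=\psi_1^\alpha/\Tr\psi_1^\alpha$. Condition (W3), that is, additivity under direct sums, is essential for (\ref{product}). The geometric mean $\sqrt{w_sw_{s'}}$ satisfies (W1) and (W2), but its derivative at $\psi\otimes\phi$ is the average of two product operators and is in general correlated.
\end{remark}

Fix a party $o$. A \emph{map sent by $o$} is a linear map $M:\cK\to\bigotimes_{i\in V}\cH_i$, where $\cK$ is a register of $o$ and the output $\cH_i$ goes to party $i$. Put
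\[
w_o(M)=\sup\{w(M\xi):\ \xi\in\cK\otimes\cR',\ \|\xi\|=1\},
\]
where $\cR'$ is any further register of $o$. We write $\Phi=\sum_j\ket j\ket j\in\cK\otimes\cR$, where $\cR$ is a copy of $\cK$ held by $o$. Each $\xi$ above equals $Z\Phi$ for some $Z:\cR\to\cR'$ with $\Tr Z^*Z=1$, so $w_o(M)$ is finite. The properties of weights give
\begin{equation}\label{elementary}
\|M\|^2\le w_o(M),\quad w_o(MX)\le\|X\|^2w_o(M),\quad w_o(M+M')\le C\max\{w_o(M),w_o(M')\}.
\end{equation}

\begin{proposition}[Chain rule]\label{chain}
For every state $\Psi$ on $V$ in which $o$ holds $\cK$,
\[
w(M\Psi)\le w_o(M)\,w(\Psi).
\]
Moreover $w_o(M\otimes M')=w_o(M)\,w_o(M')$ for any two maps sent by $o$.
\end{proposition}
\begin{proof}
Assume that $M$ and $\Psi$ are nonzero, and diagonalize $\tau=\rho_\cK^w(\Psi)=\sum_j\tau_j\ket j\bra j$. For $\varepsilon>0$ put
\[
\xi=\sum_j(\tau_j+\varepsilon)^{1/2}\ket j\ket j_\cR,\qquad L=\sum_j(\tau_j+\varepsilon)^{-1/2}\bra j_\cK\bra j_\cR,
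\]
where the first factor of $\xi$ is a fresh copy of $\cK$. Then $M\Psi=L(\Psi\otimes M\xi)$, and $L$ is local at $o$. Let $\rho$ be the $w$-marginal of $M\xi$ on $\cR$. By (\ref{upper}) and (\ref{product}),
\[
w(M\Psi)\le w(\Psi)\,w(M\xi)\,L(\tau\otimes\rho)L^*=w(\Psi)\,w(M\xi)\sum_j\frac{\tau_j}{\tau_j+\varepsilon}\bra j\rho\ket j .
\]
The sum is at most $1$, and $w(M\xi)\le(1+\varepsilon\dim\cK)w_o(M)$. Letting $\varepsilon\to0$ proves the first claim. Applied to $\Psi=M'\xi$ for unit vectors $\xi$ held by $o$, it gives $w_o(M\otimes M')\le w_o(M)w_o(M')$. Product inputs give the reverse inequality.
\end{proof}

Conversely, the weight of a state can be recovered from the weights of maps.

\begin{lemma}\label{factor}
For every map $N$ sent by $o$, with $Y$ ranging over the invertible operators on $\cK$,
\[
w(N\Phi)=\inf_Yw_o(NY^{-1})\,\|Y\Phi\|^2 .
\]
Consequently every state $\chi$ satisfies $w(\chi)=\inf w_o(N)\|\xi\|^2$, where the infimum is over all ways of writing $\chi=N\xi$ with $\xi$ held by $o$ and $N$ having no output at $o$.
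\end{lemma}
\begin{proof}
In both statements ``$\le$'' is the definition of $w_o$. For the converse assume $N\ne0$, let $\rho$ be the $w$-marginal of $N\Phi$ on $\cR$, and put $Y=(\rho^{\mathsf T}+\varepsilon I)^{1/2}$. For a unit vector $Z\Phi$ as above,
\[
NY^{-1}Z\Phi=Z(\rho+\varepsilon I)^{-1/2}N\Phi,
\]
where $Z(\rho+\varepsilon I)^{-1/2}$ acts on $\cR$. By (\ref{upper}), this vector has weight at most
\[
w(N\Phi)\Tr Z^*Z\rho(\rho+\varepsilon I)^{-1}\le w(N\Phi).
\]
So $w_o(NY^{-1})\le w(N\Phi)$, while $\|Y\Phi\|^2=1+\varepsilon\dim\cK$. For the second statement, write $\chi=N\Phi$ with $\cR$ the whole space of $o$.
\end{proof}

\section{Common extensions}

Let $S_1,\dots,S_m$ be groups of at least two parties each, with union $V$. Their \emph{incidence graph} has a vertex for each group and for each party, and joins each group to its members.

\begin{theorem}\label{main}
Suppose that the incidence graph is connected.
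\begin{enumerate}
\item[(i)] If it is a tree, then for any weights $u_j$ on $S_j$ there is a weight $w$ on $V$ with $w|_{S_j}=u_j$ for all $j$, such that $w\ge w'$ pointwise for every weight $w'$ with the same restrictions. The exponents $\alpha$ of $w$ and $\alpha_j$ of $u_j$ satisfy
\begin{equation}\label{order}
\frac1\alpha-1=\sum_j\Big(\frac1{\alpha_j}-1\Big).
\end{equation}
\item[(ii)] If it contains a cycle, then some choice of weights has no common extension.
\end{enumerate}
\end{theorem}

Most of the work concerns two groups. Let $V=S\cup T$ with $S\cap T=\{o\}$, and let $u$ and $v$ be weights on $S$ and $T$. A \emph{factorization} of a state $\psi$ on $V$ is a pair $(M,\chi)$ with $\psi=M\chi$, where $\chi$ is a state on $T$ in which $o$ holds an extra register $\cK$, and $M:\cK\to\bigotimes_{i\in S\setminus\{o\}}\cH_i$ is linear. Its \emph{cost} is $u_o(M)v(\chi)$. We define $(u*v)(\psi)$ as the infimum of the costs.

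\begin{lemma}\label{easy}
We have $u*v=v*u$. This function satisfies (W2) and (W3), and it restricts to $u$ on $S$ and to $v$ on $T$.
\end{lemma}
\begin{proof}
Lemma \ref{factor}, applied to $v(\chi)$, gives
\[
(u*v)(\psi)=\inf\{u_o(M)\,v_o(N)\,\|\xi\|^2:\ \psi=(M\otimes N)\xi\},
\]
where $\xi$ is held by $o$ and the outputs of $M$ and $N$ go to $S\setminus\{o\}$ and $T\setminus\{o\}$. This expression is symmetric.

If the $K_x$ act on a party in $T$, then $(M,K_x\chi)$ factorizes $K_x\psi$, so (W2) follows from (W2) for $v$. By symmetry it also holds for the parties in $S$. In particular $u*v$ is invariant under local isometries.

Let $(M_1,\chi_1)$ and $(M_2,\chi_2)$ factorize nonzero states $\psi_1$ and $\psi_2$, scaled so that $u_o(M_1)=u_o(M_2)=1$. With the register $\cK_1\oplus\cK_2$, the pair $\big((M_1\ \ M_2),\chi_1+\chi_2\big)$ factorizes $\psi_1+\psi_2$. Its cost is at most $C_uC_v\max\{v(\chi_1),v(\chi_2)\}$, where $C_u$ and $C_v$ are the constants in (W3). This proves (W3).

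If $\psi$ is a state on $T$, then $M$ is a linear functional, so $v(\psi)\le\|M\|^2v(\chi)=u_o(M)v(\chi)$. The trivial factorization gives equality. States on $S$ are covered by symmetry.
\end{proof}

It remains to show that $u*v$ is multiplicative. For this we characterize optimal factorizations by a condition that is stable under tensor products.

Call a factorization of $\psi\ne0$ \emph{minimal} if $M$ is injective and the ordinary reduced operator of $\chi$ on $\cK$ is invertible. In that case $\tau=\rho^v_\cK(\chi)$ is invertible as well, by (\ref{upper}) applied to rank-one projections. Call a minimal factorization \emph{balanced} if
\begin{equation}\label{balanced}
u(M\tau^{1/2}\Phi)=u_o(M).
\end{equation}
In words, the $v$-marginal of $\chi$ is an optimal input for $M$ as judged by $u$.

\begin{lemma}\label{key}
Every $\psi\neq0$ has a balanced factorization, and every balanced factorization of $\psi$ has cost $(u*v)(\psi)$.
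\end{lemma}
\begin{proof}
Any factorization can be made minimal without raising its cost. First restrict $M$ to the support of $\chi$ in $\cK$, and then project $\chi$ onto the orthogonal complement of the kernel of this restriction. In a minimal factorization, the range of $M$ is the support of $\psi$ on $S\setminus\{o\}$. Hence, given one minimal factorization $(M,\chi)$, all others have the form $(MX^{-1},X\chi)$ with $X$ invertible. Write $c(X)$ for their cost.

The function $c$ is invariant under scaling of $X$. It is continuous, because $c(X'X)\le\|X'\|^2\|X'^{-1}\|^2c(X)$. By minimality there is $\delta>0$ with
\[
c(X)\ge\|MX^{-1}\|^2\|X\chi\|^2\ge\delta\|X^{-1}\|^2\|X\|^2 .
\]
So $c$ attains its minimum, and we may choose $(M,\chi)$ such that it does so at $X=I$. By (\ref{upper}),
\[
u_o(M)v(\chi)\le u_o(MX^{-1})v(X\chi)\le u_o(MX^{-1})\,\|X\tau^{1/2}\Phi\|^2\,v(\chi)
\]
for all $X$. Take the infimum over $X$, using Lemma \ref{factor} with $N=M\tau^{1/2}$ and $Y=X\tau^{1/2}$. The result is $u_o(M)\le u(M\tau^{1/2}\Phi)$. As $\tau^{1/2}\Phi$ is a unit vector, equality holds and $(M,\chi)$ is balanced.

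Now let $(M,\chi)$ be any balanced factorization and let $H$ be Hermitian on $\cK$. The function $a(t)=\ln u_o(Me^{-tH/2})$ is convex. Indeed, the proof of Lemma \ref{convex} applies to the expansion $(Me^{-tH/2})^{\otimes n}=\sum_\mu e^{-t\mu/2}M^{\otimes n}\Pi_\mu$, by (\ref{elementary}) and the multiplicativity of $u_o$. By (\ref{balanced}),
\[
e^{a(0)}=u\big(Me^{-tH/2}\,e^{tH/2}\tau^{1/2}\Phi\big)\le e^{a(t)}\Tr\tau e^{tH}.
\]
Lemma \ref{touch} with $b(t)=a(0)-\ln\Tr\tau e^{tH}$ gives the first of the following inequalities, and (\ref{lower}) gives the second:
\[
u_o(Me^{-H/2})\ge u_o(M)\,e^{-\Tr\tau H},\qquad v(e^{H/2}\chi)\ge v(\chi)\,e^{\Tr\tau H}.
\]
Their product is $c(e^{H/2})\ge c(I)$. Every invertible $X$ equals $Ue^{H/2}$ with $U$ unitary, and $U$ does not affect the cost. So $(M,\chi)$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Consider first two groups. Let $(M,\chi)$ and $(M',\chi')$ be balanced factorizations of $\psi$ and $\psi'$. Then $(M\otimes M',\chi\otimes\chi')$ is a minimal factorization of $\psi\otimes\psi'$. Its $v$-marginal is $\tau\otimes\tau'$ by (\ref{product}), and Proposition \ref{chain} gives
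\[
u(M\tau^{1/2}\Phi\otimes M'\tau'^{1/2}\Phi')=u_o(M)u_o(M')=u_o(M\otimes M').
\]
So it is balanced, and Lemma \ref{key} shows that $(u*v)(\psi\otimes\psi')=(u*v)(\psi)\,(u*v)(\psi')$. By Lemma \ref{easy}, $u*v$ is a weight extending $u$ and $v$.

To find its exponent, factorize $\GHZ_2$ with $M\ket j=\ket{j\dots j}$ and with $\chi$ the GHZ state on $T$ in which $o$ holds two copies of the label. A bit flip or phase flip on $\cK$ can be undone by local unitaries on the other registers, so uniqueness in Theorem \ref{born} gives $\tau=I/2$. For the same reason the $u$-marginal of $M\Phi$ on $\cR$ is $I/2$, so (\ref{upper}) gives $u_o(M)=u(M\Phi)/2$. The factorization is therefore balanced, and its cost is $u(\GHZ_2)v(\GHZ_2)/2$. This is (\ref{order}) for two groups.

In general, order the groups so that $S_j$ meets $T_{j-1}=S_1\cup\dots\cup S_{j-1}$ in exactly one party. Put $w_1=u_1$ and $w_j=u_j*w_{j-1}$. Then $w_m$ is a common extension satisfying (\ref{order}). Let $w'$ be another one, and suppose inductively that $w'\le w_{j-1}$ on $T_{j-1}$. For every factorization of a state on $T_j$, Proposition \ref{chain} gives
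\[
w'(M\chi)\le w'_o(M)\,w'(\chi)\le(u_j)_o(M)\,w_{j-1}(\chi).
\]
Hence $w'\le w_j$ on $T_j$.

(ii) The cycle provides two members $a,b$ of one group, say $S_1$, that are also joined by a path through other groups. Let $u_1$ be the bipartite weight (\ref{ws}) with $s=1$ between $a$ and the rest of $S_1$. Let all other $u_j$ be the squared norm. Under a common extension, a chain of normalized EPR pairs along the path would have weight $1$. Entanglement swapping converts it deterministically to a normalized EPR pair between $a$ and $b$, which has weight $2$. This contradicts monotonicity.
\end{proof}

A point with $\alpha=0$ is invariant under scaling, and so are its restrictions. The extension problem for such points is therefore separate from that for weights. Theorem \ref{born} is not available for them, but extensions still exist. The splitting argument below is similar to the cover property of \cite{VZ}.

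\begin{proposition}\label{zero}
Suppose that the incidence graph is a tree. Let $F_j\in\Delta(\cS_{S_j})$ have exponent $0$, and let $\theta_j>0$ with $\sum_j\theta_j=1$. Then some $F\in\Delta(\cS_V)$ with exponent $0$ equals $F_j^{\theta_j}$ on the states on $S_j$, for every $j$.
\end{proposition}
\begin{proof}
By induction it suffices to treat two groups with common party $o$ and $(\theta_1,\theta_2)=(\theta,1-\theta)$. We work with tensors, writing $y\le x$ if $y$ is the image of $x$ under local linear maps. The tensors $x=\bigoplus_ia_i\otimes b_i$, with $a_i\neq0$ on $S_1$ and $b_i\neq0$ on $S_2$, form a subsemiring. Every monotone homomorphism from a subsemiring to $\R_{\ge0}$ extends to a spectral point of all tensors \cite[Proposition 3.3]{Str}. It therefore suffices to show that the additive and multiplicative expression
\[
F(x)=\sum_iF_1(a_i)^\theta F_2(b_i)^{1-\theta}=\theta(1-\theta)\int_0^\infty\sum_i\min\{F_1(a_i),tF_2(b_i)\}\,t^{\theta-2}\,dt
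\]
is monotone, which also makes it well defined. We show that the integrand is monotone for each $t$.

Extend $F_1$ to $V$ by merging $S_2$ into $o$, and extend $F_2$ by merging $S_1$ into $o$. Then $F_1$ is an increasing function of the support of a tensor on $S_1\setminus\{o\}$, and likewise for $F_2$. Let $y=\bigoplus_la'_l\otimes b'_l\le x$. Write $x=x_1\oplus x_2$, where $x_1$ collects the terms with $F_1(a_i)\le tF_2(b_i)$. Then $y=y_1+y_2$ with $y_1\le x_1$ and $y_2\le x_2$.

Let $U_j$ be the support of $y_j$ on $S_j\setminus\{o\}$, and let $\Pi_j$ project onto its orthogonal complement. Then $(\Pi_1\otimes\Pi_2)y=0$. Projecting the space of $o$ onto its $l$th summand gives $\Pi_1a'_l\otimes\Pi_2b'_l=0$. So for each $l$, either $a'_l$ is supported in $U_1$ or $b'_l$ is supported in $U_2$. The sum of $F_1(a'_l)$ over the indices of the first kind is at most $F_1(y_1)$, and the sum of $F_2(b'_l)$ over the others is at most $F_2(y_2)$. Hence
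\[
\sum_l\min\{F_1(a'_l),tF_2(b'_l)\}\le F_1(x_1)+tF_2(x_2)=\sum_i\min\{F_1(a_i),tF_2(b_i)\}.\qedhere
\]
\end{proof}

For unit vectors put $r^*(\psi,\phi)=\inf\{r\ge0:2^{r/2}\psi\gtrsim\phi\}\in[0,\infty]$. This is the optimal success exponent for converting $\psi^{\otimes n}$ to $\phi^{\otimes n}$ with the help of $o(n)$ GHZ states. It is not additive in general, since two opposite conversions together cost nothing. Over a tree of groups, however, joint operations by the shared parties do not help.

\begin{corollary}\label{add}
If the incidence graph is a tree and $\psi_j,\phi_j$ are unit vectors on $S_j$, then
\[
r^*\Big(\bigotimes_j\psi_j,\bigotimes_j\phi_j\Big)=\sum_jr^*(\psi_j,\phi_j),
\]
where the left side is computed on $V$ and the $j$th term on $S_j$.
\end{corollary}
\begin{proof}
Running the protocols in parallel gives ``$\le$''. Suppose that $F_j(\psi_j)<F_j(\phi_j)$ for some $j$ and some point $F_j$ of exponent $0$. Then Proposition \ref{zero} with $\theta_j$ close to $1$ shows that the left side is infinite. Otherwise Theorem \ref{jv}(i) gives $r^*(\psi_j,\phi_j)=\sup\log\big(u_j(\phi_j)/u_j(\psi_j)\big)$, the supremum being over weights $u_j$ on $S_j$. A common extension of the $u_j$ bounds the left side from below by the sum of these logarithms.
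\end{proof}

\section{Example: Entangled pairs on a tree}

Let the groups be the edges $e\in\cE$ of a tree with vertex set $V$. Choose a root, and let $V_e$ be the set of parties that $e$ separates from it. For $\bs\in\R_{\ge0}^{\cE}$ define
\begin{equation}\label{Ws}
W_{\bs}(\phi)=\inf_{(\sigma_e)}\Big\|\prod_{e\in\cE}\sigma_e^{-s_e/2}\,\phi\Big\|^2 .
\end{equation}
Here $\sigma_e$ runs over the positive definite density operators on $\bigotimes_{i\in V_e}\cH_i$, and the factor for $e$ is applied before the factor for $e'$ whenever $V_e\subset V_{e'}$.

\begin{proposition}\label{explicit}
$W_{\bs}$ is the largest weight on $V$ that restricts to $w_{s_e}$ on every edge $e$.
\end{proposition}
\begin{proof}
Let $\ell$ be a leaf other than the root, joined to $o$ by the edge $e$. Put $s=s_e$ and $u=w_s$, and let $v$ be the largest extension on $V\setminus\{\ell\}$. For $s>0$ and $M:\cK\to\cH_\ell$, H\"older's inequality for Schatten quasi-norms gives
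\[
u_o(M)=\sup_{\tau\ge0,\ \Tr\tau=1}\|M\tau^{1/2}\|_{2/(1+s)}^2=\|M\|_{2/s}^2,
\]
the supremum being attained at $\tau\propto(M^*M)^{1/s}$. After a polar decomposition and a rescaling, a minimal factorization of $\phi$ has $M=\sigma^{s/2}$ and $u_o(M)=1$, where $\sigma$ is an invertible density operator on the support of $\phi$ in $\cH_\ell$. Therefore
\[
(u*v)(\phi)=\inf_\sigma v(\sigma^{-s/2}\phi),
\]
where on the right $\cH_\ell$ is a register of $o$. We may instead let $\sigma$ be positive definite on all of $\cH_\ell$: each such $\sigma$ gives a factorization, and operators $(1-\varepsilon)\sigma\oplus\varepsilon\sigma'$ approach the values above. For $s=0$ the same formula holds, because $v(M\chi)\le\|M\|^2v(\chi)$ makes $M=I$ optimal.

The claim follows by induction on the number of edges. For a single edge the computation applies with $v$ the squared norm, since the infimum over factorizations is then $u(\phi)$ by Lemma \ref{factor}.
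\end{proof}

When the source is a product of pairs on the edges, its weight depends only on the restrictions to the edges. The largest extension then gives the strongest constraint, so the unknown part of the spectrum drops out of (\ref{rate}).

\begin{theorem}\label{network}
Let $\psi=\bigotimes_{e\in\cE}\psi_{P_e}$, where each $\psi_{P_e}$ is an entangled unit vector on the edge $e$ of a tree. Then (\ref{treerate}) holds for every $r\ge0$ and every unit vector $\phi$ on $V$ that is not fully product.
\end{theorem}
\begin{proof}
Every weight restricts to some $w_{s_e}$ on each edge. By Propositions \ref{bijection} and \ref{explicit}, the constraints on $R\ge0$ in Theorem \ref{jv}(iii) that come from points with $\alpha>0$ are equivalent to
\begin{equation}\label{constraints}
R\log W_{\bs}(\phi)\le r+\sum_es_eH_{1/(1+s_e)}(P_e)\qquad\text{for all }\bs\ge0 .
\end{equation}
We show that these imply the constraints with $\alpha=0$. Let $d_e$ denote Schmidt rank across the cut defined by $e$. If $\bs$ is supported on $e$, then $W_{\bs}$ is the bipartite weight $w_{s_e}$ across this cut. Dividing (\ref{constraints}) by $s_e$ and letting $s_e\to\infty$ gives $R\log d_e(\phi)\le\log d_e(\psi)$.

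Let $F$ have exponent $0$. Its value on a pair of Schmidt rank $d$ on $e$ is completely multiplicative and nondecreasing in $d$, so it equals $d^{y_e}$ with $y_e\ge0$. Thus $F(\psi)=\prod_ed_e(\psi)^{y_e}$. The root can prepare $\phi$ and distribute it by teleporting a $d_e(\phi)$-dimensional system along each edge $e$, as in \cite{YSM}. Hence $F(\phi)\le\prod_ed_e(\phi)^{y_e}$, and $R\log F(\phi)\le\log F(\psi)$.
\end{proof}

For example, let all $m$ edges carry the same pair $\psi_P$, and let $\phi=\sum_j\sqrt{p_j}\ket{j\dots j}$. Across each edge cut the source and the target have the same Schmidt coefficients, so the bipartite bounds allow rate $1$. By (\ref{order}) and additivity under direct sums, $\log W_{\bs}(\phi)=tH_{1/(1+t)}(P)$ with $t=\sum_es_e$. Since $s\mapsto sH_{1/(1+s)}(P)$ is convex, equal $s_e$ are optimal, and
\[
E^*(0,\psi,\phi)=\inf_{s>0}\frac{H_{1/(1+s)}(P)}{H_{1/(1+ms)}(P)} .
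\]
If $P$ is not uniform on its support, this is less than $1$ for every $m\ge2$. It tends to $H_1(P)/H_0(P)$ as $m\to\infty$.

\section{Broadcast channels and adaptive protocols}

We finally replace the source state by an isometry $M$ sent by $o$. The parties start from a product state and use $M$ a total of $n$ times, with arbitrary LOCC before, between and after the uses. An input may thus be entangled with everything distributed earlier. Let $E^*(r,M,\phi)$ be the best rate at which they can produce $\phi$ exactly with success probability $2^{-rn+o(n)}$. For a spectral point $f$, put $f(M)=\sup_\xi f(M\xi)$, the supremum being over unit vectors held by $o$.

The upper bound below is the usual amortization argument (see \cite{KW}). Proposition \ref{chain} shows that amortization gains nothing for any weight.

\begin{theorem}\label{channel}
Let $M$ be an isometry such that $M\Phi$ is entangled across every bipartition, let $\phi$ be a unit vector that is not fully product, and let $r>0$. Then
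\[
E^*(r,M,\phi)=\inf_{f\in\Delta(\cS_V)}\frac{r\alpha(f)+\log f(M)}{\log f(\phi)},
\]
and this rate is approached by protocols that make all channel uses at the start.
\end{theorem}
\begin{proof}
Suppose that a protocol produces $\phi^{\otimes l}$ with probability $p>0$. Refine it by recording every Kraus operator applied, so that each branch carries a vector. Let $w=f^{1/\alpha}$ be a weight. The total weight of the branches starts at $1$ and does not increase under LOCC. By Proposition \ref{chain}, each use of $M$ multiplies it by at most $w_o(M)=f(M)^{1/\alpha}$. Hence $p^\alpha f(\phi)^l\le f(M)^n$. For $\alpha=0$ the same bound holds along any successful branch, because $M\Psi$ is the image of $\Psi\otimes M\Phi$ under a local linear map. This proves ``$\le$''.

For the converse let $0<\varepsilon<r/2$. By compactness there are positive definite density operators $\sigma_1,\dots,\sigma_J$ on $\cK$ such that every density operator is at most $2^\varepsilon\sigma_j$ for some $j$. Let $\xi_j$ purify $\sigma_j$. Every unit vector $\xi$ then equals $Z\xi_j$ for some $j$ and some $Z$ on the purifying register with $\|Z\|^2\le2^\varepsilon$. So $f(M)\le2^{\varepsilon\alpha(f)}\max_jf(M\xi_j)$ for all $f$.

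Choose an integer $m\ge\max\{1,\varepsilon^{-1}\log J\}$. With $m$ parallel uses of $M$ the parties obtain the unit vector
\[
\Omega=J^{-1/2}\sum_j\ket j_o\otimes(M\xi_j)^{\otimes m},
\]
which is entangled across every bipartition. Projecting onto a value of $j$ gives
\[
\log f(\Omega)\ge m\big(\log f(M)-2\varepsilon\alpha(f)\big)\qquad\text{for all }f .
\]
By (\ref{rate}), the achievable rate $E^*(mr,\Omega,\phi)/m$ is at least $1-2\varepsilon/r$ times the stated infimum. Now let $\varepsilon\to0$.
\end{proof}

\end{document}
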